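# A Recursive Subspace Algorithm with Near-Optimal Proximal Complexity for Pseudomonotone Stochastic Mixed Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the total number of proximal evaluations needed to solve a mixed variational inequality, counted separately from evaluations of the mapping $F$. For pseudomonotone variational inequalities, extragradient-type methods use $O(\varepsilon^{-2})$ of them to reach residual $\varepsilon$. We show that $\varepsilon^{-1-o(1)}$ suffice, in every dimension, if $F$ is Lipschitz continuous and pseudomonotone on the whole space and the convex term has bounded domain. This holds when $F$ is known, and with high probability when $F$ is sampled with at most quadratically growing variance. Our sample bound is polynomial and dimension-free under an error bound for $F$, and exponential in the dimension without one. We also prove two lower bounds for deterministic algorithms that know $F$. Order $\varepsilon^{-1}$ proximal evaluations are necessary even for monotone affine mappings. If $F$ is pseudomonotone only on the feasible set, order $\varepsilon^{-2}$ are necessary up to logarithms.

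**Key words:** *stochastic mixed variational inequality, pseudomonotone mapping, proximal complexity, subspace method, lower bound*

**Mathematics Subject Classification:** *65K15, 90C33, 90C15, 90C60*

## 1 Introduction

Consider a proper lower semicontinuous convex function $g:\mathbb R^n\to(-\infty,+\infty]$ and a mapping $F:\mathbb R^n\to\mathbb R^n$. The associated mixed variational inequality (MVI) asks for $x\in\operatorname{dom}g$ satisfying
$$\langle F(x),y-x\rangle+g(y)-g(x)\ge0,\quad\forall y\in\operatorname{dom}g.\tag{1.1}$$
In the stochastic problem (SMVI), $F(x)=\mathbb E[f(x,\xi)]$ is observed through samples. Indicator functions $g$ give ordinary variational inequalities, for which the proximal operator is a projection. We measure accuracy by
$$\operatorname{res}(x):=\operatorname{dist}(0,F(x)+\partial g(x)).$$

Much algorithmic work on (1.1) is motivated by the cost of the proximal operator. The extragradient method of Korpelevich [12] projects twice in each iteration. Tseng [21] and Censor et al. [5] showed that one projection onto the feasible set is enough. For stochastic pseudomonotone problems, Iusem et al. [10] analysed a variance-reduced extragradient method, and Boţ et al. [4] gave a single-projection method. He and Long [9] treated the SMVI with a $g$-pseudomonotone mapping by a line search method whose update contains one proximal step.

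These savings are constant factors. The dimension-free guarantees for pseudomonotone and related problems in [4, 6, 9, 10, 13] all use order $\varepsilon^{-2}$ proximal steps. Ellipsoid methods [1, 16] depend logarithmically on the accuracy, but polynomially on $n$.

For monotone mappings, anchoring and regularization reduce the count to order $\varepsilon^{-1}$, up to logarithms; see Diakonikolas [7], Yoon and Ryu [23] and, for stochastic problems, Ji et al. [11]. Sliding methods [14, 22] count the evaluations of different parts of a monotone problem separately. Pseudomonotonicity is destroyed by adding a regularization term to $F$, so these analyses do not carry over. This leaves open the question behind the single-projection methods: how many proximal evaluations does a pseudomonotone problem need in total?

**Contributions.** Let $\operatorname{dom}g$ lie in a ball of radius $D$ about $x^0$. Let $F$ be $L$-Lipschitz with $\|F(x^0)\|\le LD$, and put $\kappa:=LD/\varepsilon\ge3$. A proximal evaluation returns a proximal point of $g$ and the value of $g$ there.

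(a) If $F$ is known and pseudomonotone on $\mathbb R^n$, our algorithm reaches residual $\varepsilon$ with
$$\kappa\exp\big(O(\sqrt{\ln\kappa\,\ln\ln\kappa})\big)=\kappa^{1+o(1)}\tag{1.2}$$
proximal evaluations (Theorem 4.1). No compatibility between $F$ and $g$ is required. To our knowledge, this is the first dimension-free exponent below $2$ for this class, even for projections.

(b) The count (1.2) persists, with high probability, for the SMVI with at most quadratically growing variance (Theorem 4.3). Under an error bound for $F$, the number of samples is polynomial and independent of $n$. The error bound constant does not enter (1.2).

(c) Deterministic algorithms need $\Omega(\kappa)$ projections in high dimension, even for a known monotone affine mapping (Theorem 5.1). Thus the exponent in (a) is optimal.

(d) If $F$ is only $g$-pseudomonotone on $\operatorname{dom}g$, as in [9], deterministic algorithms need $\Omega(\kappa^2/\ln^3\kappa)$ projections in high dimension, even when they know $F$ (Theorem 5.2). So the behaviour of $F$ at infeasible points, which does not appear in (1.1), determines the exponent.

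The algorithm has no momentum. It regularizes $g$, leaving $F$ unchanged, in the directions orthogonal to a growing subspace. Pseudomonotonicity then shows that each subproblem makes progress in either the primal or the dual variable. We cannot tell which, but enlarging the subspace collects the progress in both cases. A recursion keeps all subspaces small.

Several ingredients are classical. Acceleration by subspace optimization goes back to conjugate gradients and Nemirovski; see [18]. The recursion resembles recursive preconditioning [20], and the outer search is a level-set method [2]. We also use Minty's parametrization [17] and the two-point quantity from the extension theory of $C^{1,1}$ functions [15].

Section 2 collects the tools. Section 3 presents the algorithm and analyses the recursion. Section 4 proves the complexity bounds, Section 5 proves the lower bounds, and Section 6 concludes.

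## 2 Preliminaries

We write $P_Y$ and $N_Y$ for the projection onto a closed convex set $Y$ and its normal cone. Standard convex analysis is taken from [3]. A *proximal evaluation* returns $g(y)$ together with
$$y=\operatorname{prox}_{\lambda g}(z):=\operatorname*{argmin}_u\Big\{g(u)+\frac1{2\lambda}\|u-z\|^2\Big\}.$$
For $x^+:=\operatorname{prox}_{g/L}(x-F(x)/L)$ we have $L\|x-x^+\|\le\operatorname{res}(x)$ and $\operatorname{res}(x^+)\le2L\|x-x^+\|$. Hence all our bounds also apply to the natural residual.

**Assumption 2.1 (A0).** The set $\operatorname{dom}g$ lies in the ball of radius $D$ about $x^0$. The mapping $F$ is $L$-Lipschitz on $\mathbb R^n$, and $\|F(x^0)\|\le LD$.

The last condition can be arranged by increasing $L$.

**Assumption 2.2 (A1).** For all $x,y\in\mathbb R^n$,
$$\langle F(x),y-x\rangle\ge0\ \Longrightarrow\ \langle F(y),y-x\rangle\ge0.$$

**Remark 2.1.** Adding $g(y)-g(x)$ to both expressions, for $x,y\in\operatorname{dom}g$, defines $g$-pseudomonotonicity. Assumption (A1) does not imply it. For example, take $F(x)=-2-\sin x$, and $g(x)=2x$ with domain $[-1,1]$. Then (A1) holds, but the solution set $\{-1,0,1\}$ is not convex.

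In the proofs of Sections 2–4 we replace $F$ and $g$ by $F(x^0+D\,\cdot)/(LD)$ and $g(x^0+D\,\cdot)/(LD^2)$. Thus $x^0=0$, $L=D=1$ and $\varepsilon=1/\kappa$.

The first lemma is the volume bound for the ellipsoid method. It holds because no cut removes an interior point of the ball of radius $\delta$ about $p$.

**Lemma 2.2** ([8])**.** *Let $W$ be a $d$-dimensional subspace, let $p\in W$ satisfy $\|p\|\le R$, and let $0<\delta\le R$. Suppose that a routine, given $\zeta\in W$ with $\|\zeta\|\le2R$, either halts or returns $a\in W\setminus\{0\}$ with $\langle a,p-\zeta\rangle\ge\delta\|a\|$. Then the ellipsoid method, started from the ball of radius $2R$, makes it halt within $1+O(d^2\ln(2R/\delta))$ calls.*

**Lemma 2.3** (inexact extragradient method)**.** *Let $F$ be $1$-Lipschitz and pseudomonotone on a compact convex set $Y$ of diameter at most $R\ge1$, and let $0<\omega\le1$. With $O(R^2/\omega^2)$ projections onto $Y$ and as many evaluations of $F$, each with error at most $\omega^2/(200R)$, one can find $y\in Y$ and $u\in N_Y(y)$ with $\|F(y)+u\|\le\omega$.*

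*Proof.* Let $\chi$ be the stated error and $\widehat F$ the inexact values. Iterate $y^k=P_Y(x^k-\frac12\widehat F(x^k))$ and $x^{k+1}=P_Y(x^k-\frac12\widehat F(y^k))$. A solution $x^*$ of the variational inequality on $Y$ satisfies $\langle F(y^k),y^k-x^*\rangle\ge0$. The projection inequalities therefore give
$$\begin{aligned}\|x^{k+1}-x^*\|^2&\le\|x^k-x^*\|^2-\|x^k-y^k\|^2+\tfrac14\|\widehat F(x^k)-\widehat F(y^k)\|^2+\chi R\\&\le\|x^k-x^*\|^2-\tfrac12\|x^k-y^k\|^2+2\chi^2+\chi R.\end{aligned}$$
So $\|x^k-y^k\|\le\omega/4$ within $O(R^2/\omega^2)$ steps. Take $y=y^k$ and $u=2(x^k-y^k)-\widehat F(x^k)$. □

We next encode pseudomonotonicity as an inequality. For triples $e=(x,v,t)$ and $e'=(x',v',t')$ in $\mathbb R^n\times\mathbb R^n\times\mathbb R$, put
$$B(e,e'):=t-t'-\langle v',x-x'\rangle,\qquad Q(e,e'):=8\min\{B(e,e'),B(e',e)\}.$$
If both triples consist of a point, a subgradient and a value of the same convex function, then $Q(e,e')\ge0$.

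We also write $e=[z,r,s]$, in square brackets, using the coordinates
$$z=x+v,\qquad r=x-v,\qquad s=\tfrac12\|z\|^2-\|v\|^2-2t.$$
Computing the sum and the difference of $B(e,e')$ and $B(e',e)$ gives
$$Q(e,e')=\|z-z'\|^2-\|r-r'\|^2-4\big|s-s'-\tfrac12\langle r+r',z-z'\rangle\big|.\tag{2.1}$$

Let $Z:=F^{-1}(0)$, which may be empty. By (A1) and continuity,
$$Z=\{x:\langle F(y),y-x\rangle\ge0\ \text{ for all }y\in\mathbb R^n\},\tag{2.2}$$
so $Z$ is closed and convex. Let $\mathcal G$ be the set of triples $(x,v,t)$ of at least one of the following types:

- (a) $t>0$ and $v=0$;
- (b) $t=0$ and $v=-\lambda F(x)$ for some $\lambda\ge0$;
- (c) $t\le0$, $x\in Z$ and $-v\in N_Z(x)$.

**Lemma 2.4.** *Assume (A0) and (A1).*

(i) *$Q(e,e')\le0$ for all $e,e'\in\mathcal G$.*

(ii) *For every differentiable strongly convex $\varphi:\mathbb R^n\to\mathbb R$, there is exactly one point $x=:x[\varphi]$ with $(x,\nabla\varphi(x),\varphi(x))\in\mathcal G$.*

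*Proof.* (i) Assume $t\le t'$. Then $B(e,e')\le0$ whenever $\langle v',x-x'\rangle\ge0$. This holds if $e'$ has type (a). It also holds if $x\in Z$, by (2.2) or by the definition of the normal cone.

In the remaining case $e$ has type (b) and $t=t'=0$. By symmetry we may assume that $e'$ has type (b) too. By (A1), one of $\langle F(x'),x'-x\rangle$ and $\langle F(x),x-x'\rangle$ is nonnegative, which proves (i).

(ii) Put $Y:=\{\varphi\le0\}$. If $\min\varphi\ge0$, take the minimizer of $\varphi$. If $Y\cap Z\ne\emptyset$, take the minimizer of $\varphi$ on $Z$. Otherwise take a solution $x$ of the variational inequality for $F$ on the compact convex set $Y$. Then $0\ne-F(x)\in N_Y(x)$, and Slater's condition shows that the triple has type (b). Uniqueness follows from (i) and strong convexity. □

## 3 Algorithm and Convergence Analysis

Throughout this section (A0) and (A1) hold.

### 3.1 Algorithm

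With $y=\operatorname{prox}_g(z)$, define
$$\Psi(z):=\tfrac12\|z\|^2-\|z-y\|^2-2g(y)+\text{const},$$
where the constant is chosen so that $\Psi(0)=0$. The gradient $\nabla\Psi(z)=2y-z$ is nonexpansive. Since $\|y\|\le1$,
$$\|\nabla\Psi(0)\|\le2,\qquad\big|\Psi(z)+\tfrac12\|z\|^2\big|\le2\|z\|.\tag{3.1}$$
For a differentiable $\psi$, write $J_\psi(z):=[z,\nabla\psi(z),\psi(z)]$. Then $J_\Psi(z)=(y,z-y,g(y)+\text{const})$ with $z-y\in\partial g(y)$. Hence
$$Q(J_\Psi(z),J_\Psi(z'))\ge0.\tag{3.2}$$

The parameters are
$$\alpha:=\frac{\varepsilon}{30},\quad\ell:=\ln\frac1\alpha,\quad m:=\Big\lceil\sqrt{\ell/\ln\ell}\,\Big\rceil,\quad C:=\alpha^{-1/m},\quad\theta_j:=\alpha C^j,\quad\eta_j:=\frac{\alpha^2}{(50C)^j},$$
$$M:=\frac{15}\alpha,\quad N:=1+\Big\lceil64C\ln\frac M{\eta_m}\Big\rceil,\quad\mu:=\frac\alpha2,\quad\delta:=\frac{\mu^3\eta_m}5,\quad\delta':=\frac{\delta^2}{100M}.$$
Note that $\theta_m=1$. Since $m\le\ell$, we also have $C\ge2$ and $\eta_m\ge\alpha^7$.

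A *subproblem of depth $j\le m$* consists of a number $c\in[-3,36]$ and subspaces $\{0\}=W_0\subseteq\dots\subseteq W_j$. It defines
$$S:=\prod_{i=0}^j\big(I-\theta_iP_{W_i^\perp}\big),\qquad\psi(z):=\Psi(Sz)+c.$$
The factors commute, so $S$ is symmetric and $0\preceq S\preceq(1-\alpha)I$. One proximal evaluation yields $J_\psi(z)$.

The function $\frac14\|\cdot\|^2+\frac12\psi$ is $\mu$-strongly convex and has a $(1-\mu)$-Lipschitz gradient. By conjugacy,
$$\varphi(x):=\sup_z\big\{\langle x,z\rangle-\tfrac14\|z\|^2-\tfrac12\psi(z)\big\}-\tfrac12\|x\|^2\tag{3.3}$$
is $\mu$-strongly convex and has a $\mu^{-1}$-Lipschitz gradient. The map $X_\psi(z):=\frac12(z+\nabla\psi(z))$ is a firmly nonexpansive, $\mu$-strongly monotone bijection, and
$$J_\psi(z)=(x,\nabla\varphi(x),\varphi(x))\quad\text{for }x=X_\psi(z).\tag{3.4}$$
By Lemma 2.4, there is a unique point $z[\psi]$ with $J_\psi(z[\psi])\in\mathcal G$. We call it the *solution* of the subproblem.

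---

**Algorithm 1** (Recursive subspace algorithm)

**Initialization:** Set $[c_-,c_+]:=[-3,36]$.

**Step 1.** Set $c:=(c_-+c_+)/2$ and $\hat z:=\operatorname{Solve}(c;W_0)$. With $\psi$ the function of this subproblem, set $\hat x:=X_\psi(\hat z)$.

**Step 2.** Compute $\hat h$ within $\alpha$ of $\|\hat z-\hat x\|-\|F(\hat x)\|$. If $|\hat h|\le5\alpha$, output $\operatorname{prox}_g((1-\alpha)\hat z)$.

**Step 3.** Set $c_+:=c$ if $\hat h>0$, and $c_-:=c$ otherwise. Go to Step 1.

**Procedure** $\operatorname{Solve}(c;W_0,\dots,W_j)$ **for $j<m$.** Set $V_1:=W_j$. For $k=1,\dots,N$, set
$$T_k:=I-\theta_{j+1}P_{V_k^\perp},\qquad\hat z_k:=\operatorname{Solve}(c;W_0,\dots,W_j,V_k),$$
$$V_{k+1}:=V_k+\operatorname{span}\{\hat z_k,\nabla\psi(T_k\hat z_k)\}.$$
Return $T_N\hat z_N$.

**Procedure** $\operatorname{Solve}(c;W_0,\dots,W_m)$**.** Put $W:=W_m$ and decompose $x=x_W+x_\perp$ along $W\oplus W^\perp$. Run the ellipsoid method in $W$ with $R=M$ and the following routine at $\zeta$.

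1. Find $z\in W$ such that $y:=X_\psi(z)$ satisfies $\|y-\zeta\|\le\delta'$. Use an inner ellipsoid method with $R=3M/\mu$ and cuts $\zeta-X_\psi(z)$.
2. Compute $\hat x$ within $\delta'$ of $x[U]$, where
$$U(x):=\varphi(y)+\langle\nabla\varphi(y),x-y\rangle+\frac1{2\mu}\|x_W-y\|^2+\frac12\|x_\perp\|^2.\tag{3.5}$$
3. Put $a:=\hat x_W-y$. If $\|a\|<\delta$, halt and return $z+2\hat x_\perp$. Otherwise use $a$ as the cut.

---

**Remark 3.1.** The coefficients of $U$ are known from (3.4). Computing $x[U]$ is therefore a problem for $F$ on an explicit ellipsoid and needs no proximal evaluation. Lemma 4.2 does this from inexact values of $F$.

### 3.2 Convergence of the recursion

We measure errors in the metric
$$d_\psi(z,z')^2:=\|z-z'\|^2-\|S(z-z')\|^2+\|w\|^2-\|Sw\|^2,\qquad w:=\nabla\Psi(Sz)-\nabla\Psi(Sz').$$
It satisfies the triangle inequality because $I-S^2$ is positive definite.

**Lemma 3.2** (basic estimates)**.** *For a subproblem of depth $j$, with $P_j:=P_{W_j^\perp}$,*
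$$\alpha\|z-z'\|^2\le d_\psi(z,z')^2\le\min\big\{\|z-z'\|^2,\ Q(J_\psi(z),J_\psi(z'))\big\},\tag{3.6}$$
$$d_\psi(z,z')^2\ge\theta_j\big(\|P_j(z-z')\|^2+\|P_j(\nabla\psi(z)-\nabla\psi(z'))\|^2\big).\tag{3.7}$$
*Moreover, its solution satisfies $\|z[\psi]\|^2+\|\nabla\psi(z[\psi])\|^2\le M^2$.*

*Proof.* We have $\nabla\psi(z)-\nabla\psi(z')=Sw$. By (2.1) and the symmetry of $S$,
$$Q(J_\psi(z),J_\psi(z'))=Q(J_\Psi(Sz),J_\Psi(Sz'))+d_\psi(z,z')^2.$$
Now (3.6) follows from (3.2), $\|w\|\le\|S(z-z')\|$ and $I-S^2\succeq\alpha I$. Inequality (3.7) holds because $I-S^2\succeq\theta_jP_j$ and $S$ commutes with $P_j$.

Let $e=[z,r,s]=J_\psi(z[\psi])$ and $r_0:=\nabla\psi(0)$. The zero triple lies in $\mathcal G$, so $Q(e,[0,0,0])\le0$. Using (2.1) and $\|r\|\le\|r_0\|+\|z\|$, we get
$$\alpha\|z\|^2\le Q(e,[0,r_0,c])-Q(e,[0,0,0])\le\|r_0\|^2+4\|r_0\|\|z\|+4|c|\le8\|z\|+148.$$
Since $\alpha\le1/30$, this gives $\|z\|\le9/\alpha$ and $\|r\|\le10/\alpha$. □

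**Lemma 3.3** (the deepest subproblems)**.** *At depth $m$, Solve returns a point within distance $\eta_m$ of $z[\psi]$. It uses $O((1+\dim W_m)^4\ell^2)$ proximal evaluations.*

*Proof.* Since $\theta_m=1$, we have $\psi(z)=\psi(z_W)$. Hence $X_\psi$ maps $W$ onto $W$, and $\varphi(x)=\varphi(x_W)+\frac12\|x_\perp\|^2$.

For $\zeta\in W$ with $\|\zeta\|\le2M$, the point $z_\zeta:=X_\psi^{-1}(\zeta)$ has norm at most $3M/\mu$. Firm nonexpansiveness gives
$$\langle\zeta-X_\psi(z),z_\zeta-z\rangle\ge\|\zeta-X_\psi(z)\|^2.$$
So Lemma 2.2 applies to the inner method with margin $\delta'$.

Let $x^*:=x[\varphi]$ and $x:=x[U]$, with triples $e^*,e\in\mathcal G$. Lemma 3.2 gives $\|x^*\|\le M$. Since $U\ge\varphi$,
$$B(e,e^*)\ge U(x)-\varphi(x)+\tfrac\mu2\|x-x^*\|^2\ge0.$$
If $B(e,e^*)=0$, then $x=x^*$ and $U(x)=\varphi(x)$, so $B(e^*,e)=0$. Otherwise Lemma 2.4 gives $B(e^*,e)\le0$. With $w:=x_W-y$, we obtain in both cases
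$$\begin{aligned}0\ge B(e^*,e)={}&\varphi(x_W^*)-\varphi(y)-\langle\nabla\varphi(y),x_W^*-y\rangle\\&+\frac{\|w\|^2}{2\mu}-\frac{\langle w,x_W^*-y\rangle}\mu+\frac12\|x_\perp-x_\perp^*\|^2.\end{aligned}$$
Strong convexity now yields
$$2\langle w,x_W^*-y\rangle\ge\|w\|^2+\mu^2\|y+x_\perp-x^*\|^2.\tag{3.8}$$

Suppose that $\|a\|\ge\delta$. We have $\|a-w\|\le\delta'$, $\|y-\zeta\|\le\delta'$ and $\|x_W^*-y\|\le4M$. Therefore
$$\langle a,x_W^*-\zeta\rangle\ge\tfrac12\|w\|^2-4M\delta'-\delta'\|a\|\ge\tfrac\delta4\|a\|.$$
So Lemma 2.2 applies to the outer method as well, which proves the count.

At termination $\|w\|\le1.01\delta$, so (3.8) gives $\|y+x_\perp-x^*\|\le2.02\delta/\mu^2$. The map $I+\nabla\varphi$ is $(2/\mu)$-Lipschitz. It sends $y+x_\perp$ to $z+2x_\perp$ and $x^*$ to $z[\psi]$. The error is thus at most $4.04\delta/\mu^3+2\delta'\le\eta_m$. □

The next lemma is the main step.

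**Lemma 3.4** (progress of the subspaces)**.** *At every depth $j$, the output $\hat z$ of Solve satisfies $d_\psi(\hat z,z[\psi])\le\eta_j$.*

*Proof.* For $j=m$ this follows from Lemma 3.3 and (3.6). Let $j<m$ and assume the claim at depth $j+1$. Put
$$\theta:=\theta_{j+1},\qquad\eta':=\eta_{j+1}/\sqrt\theta,\qquad e^*=[z^*,r^*,s^*]:=J_\psi(z[\psi]).$$
We track the part of the solution that lies outside $V_k$:
$$\tau_k^2:=\|P_{V_k^\perp}z^*\|^2+\|P_{V_k^\perp}r^*\|^2.$$
The sequence $\tau_k$ is nonincreasing, and $\tau_1\le M$.

Fix $k$ and write $P:=P_{V_k^\perp}$ and $T:=T_k$. The recursive call concerns the function $\psi\circ T$. Define
$$\tilde z:=z[\psi\circ T],\quad r:=\nabla\psi(T\tilde z),\quad p:=P\tilde z,\quad q:=Pr,$$
$$\rho^2:=\|p\|^2+\|q\|^2,\qquad E:=d_\psi(T\tilde z,z^*).$$
The computed counterparts of $p$ and $q$ are $\hat p:=P\hat z_k$ and $\hat q:=P\nabla\psi(T\hat z_k)$. The definition of the metric gives
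$$d_{\psi\circ T}(\hat z_k,\tilde z)^2=d_\psi(T\hat z_k,T\tilde z)^2+\theta(2-\theta)\big(\|\hat p-p\|^2+\|\hat q-q\|^2\big).$$
By the induction hypothesis,
$$d_\psi(T\hat z_k,T\tilde z)\le\eta_{j+1},\qquad\|\hat p-p\|^2+\|\hat q-q\|^2\le\eta'^2.\tag{3.9}$$

Let $\Pi$ be the projection onto $\operatorname{span}\{\hat p,\hat q\}$, and put $\gamma^2:=\|\Pi z^*\|^2+\|\Pi r^*\|^2$. Then $\tau_{k+1}^2=\tau_k^2-\gamma^2$. Split $p$ and $q$ along $\Pi$ and $P-\Pi$. By (3.9) and the Cauchy–Schwarz inequality, both
$$A_1:=\langle p,z^*\rangle+\langle q,r^*\rangle\quad\text{and}\quad A_2:=\langle q,z^*\rangle+\langle p,r^*\rangle$$
have absolute value at most $\rho\gamma+\eta'\tau_k$.

Now compare the triples
$$\tilde e:=[\tilde z,Tr,\psi(T\tilde z)]\in\mathcal G\quad\text{and}\quad e:=[T\tilde z,r,\psi(T\tilde z)]=J_\psi(T\tilde z).$$
In passing from $Q(e,e^*)$ to $Q(\tilde e,e^*)$, the first two terms of (2.1) together change by $\theta(2-\theta)\rho^2-2\theta A_1$. The expression inside the absolute value changes by $-\theta A_2/2$. Lemma 2.4 and (3.6) therefore give
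$$0\ge Q(\tilde e,e^*)\ge E^2+\theta\rho^2-4\theta(\rho\gamma+\eta'\tau_k).$$
Since $4\rho\gamma\le\rho^2/2+8\gamma^2$,
$$E^2/\theta+\rho^2/2\le8\gamma^2+4\eta'\tau_k.\tag{3.10}$$

On the other hand, $V_k\supseteq W_j$ and $PT\tilde z=(1-\theta)p$. So (3.7) and the triangle inequality give $\tau_k\le\rho+E/\sqrt{\theta_j}$. Using $\theta=C\theta_j$, $C\ge2$ and (3.10), we find
$$\tau_k^2\le(C+2)\big(\rho^2/2+E^2/\theta\big)\le16C\gamma^2+8C\eta'\tau_k.$$
Consequently,
$$\tau_{k+1}^2\le\Big(1-\frac1{32C}\Big)\tau_k^2\qquad\text{whenever }\tau_k\ge16C\eta'.$$
By the choice of $N$, we have $\tau_N\le16C\eta'$. In round $N$, inequality (3.10) and $\gamma\le\tau_N$ give $E\le46C\eta_{j+1}$. Together with (3.9),
$$d_\psi(T_N\hat z_N,z^*)\le(46C+1)\eta_{j+1}\le\eta_j.\qquad\square$$

## 4 Proximal Complexity and Oracle Complexity Analysis

We first assume that $F$ is known, so that computations involving only $F$ are free.

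**Theorem 4.1** (proximal complexity)**.** *Assume (A0) and (A1), and let $\kappa=LD/\varepsilon\ge3$. Algorithm 1 returns $\hat y\in\operatorname{dom}g$ with $\operatorname{res}(\hat y)\le\varepsilon$ after at most*
$$\kappa\exp\big(c_0\sqrt{\ln\kappa\,\ln\ln\kappa}\big)$$
*proximal evaluations, where $c_0$ is an absolute constant.*

*Proof.* Let $z(c)$ be the solution at depth $0$, and let $(x,v,t)\in\mathcal G$ be its triple. Put $h(c):=\|v\|-\|F(x)\|$. For each of the three types of triples,
$$\|v+F(x)\|=|h(c)|.$$

Write $z=z(c)$, $y:=\operatorname{prox}_g((1-\alpha)z)$ and $u:=(1-\alpha)z-y\in\partial g(y)$. Then $x=(1-\alpha)y+\frac12\alpha(2-\alpha)z$ and $v=z-x$. Hence
$$\|x\|\le1+\alpha\|z\|,\quad\|x-y\|\le\alpha(1+\|z\|),\quad\|v-u\|\le\alpha(1+2\|z\|).$$
Since $\|F(x)\|\le1+\|x\|$, we get $h(c)\ge(1-2\alpha)\|z\|-3$. Therefore
$$h(c)\le1\quad\Longrightarrow\quad\|z\|\le5\ \text{ and }\ \|F(y)+u\|\le|h(c)|+17\alpha.\tag{4.1}$$

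We next check the signs at the endpoints. By (3.1), $\Psi\le2$. For $c=-3$, taking $z=x$ in (3.3) shows that $\varphi>0$ everywhere. The triple then has type (a), so $h(-3)\le0$. If $h(c)<0$, then $F(x)\ne0$ and so $t\ge0$. By (3.1) and (4.1),
$$0\le2t\le\tfrac12\|z\|^2-\Psi((1-\alpha)z)-c\le35-c.$$
Thus $h(36)\ge0$.

Changing $c$ to $c'$ shifts only the last coordinate of $J_\psi$. Hence (2.1), (3.6) and Lemma 2.4 give $\alpha\|z(c)-z(c')\|^2\le4|c-c'|$. Both $x$ and $v$ are nonexpansive functions of $z$, so
$$|h(c)-h(c')|\le4\sqrt{|c-c'|/\alpha}.\tag{4.2}$$

By Lemma 3.4 and (3.6), $\|\hat z-z(c)\|\le\alpha$, and so $|\hat h-h(c)|\le3\alpha$. The bisection therefore maintains $h(c_-)\le0\le h(c_+)$. Once $c_+-c_-\le\alpha^3/4$, inequality (4.2) gives $|h(c)|\le2\alpha$ and the algorithm stops. This takes $O(\ell)$ steps. At termination $|h(c)|\le8\alpha$, and (4.1) yields
$$\operatorname{res}(\hat y)\le8\alpha+17\alpha+2\|\hat z-z(c)\|\le\varepsilon.$$

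Finally, each bisection step creates $N^j$ subproblems of depth $j$, and $\dim W_m\le2mN$. Since $N=O(C\ell)$ and $C^m=1/\alpha$, Lemma 3.3 bounds the total count by
$$O\big(\ell\,N^m(mN)^4\ell^2\big)\le\alpha^{-1}C^4\,(O(\ell))^{m+11}=\alpha^{-1}\exp\big(O(\ell/m+m\ln\ell)\big).$$
The choice of $m$ completes the proof. □

For the SMVI we use the following assumptions, whose constants are known to the algorithm.

**Assumption 4.1 (A2).** Independent samples of $\xi$ are available, and
$$\mathbb E\|f(x,\xi)-F(x)\|^2\le\sigma^2\big(1+\|x-x^0\|^2/D^2\big),\quad\forall x\in\mathbb R^n.$$

This follows from the samplewise Lipschitz and moment conditions in [9].

**Assumption 4.2 (A3).** For some $\nu\in(0,1]$,
$$\|F(x)\|\ge\nu L\min\{D,\operatorname{dist}(x,Z)\},\quad\forall x\in\mathbb R^n,$$
where $\operatorname{dist}(x,\emptyset)=\infty$.

This error bound does not involve $g$. It holds, for example, for an affine mapping multiplied by a scalar function bounded below by a positive constant.

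**Lemma 4.2** (solving the models)**.** *Assume (A0), (A1) and (A3). A point within $\delta'$ of $x[U]$, for $U$ as in (3.5), can be computed from $(\kappa/\nu)^{O(1)}$ evaluations of $F$ with error $(\nu/\kappa)^{O(1)}$. The evaluations are at points of norm $\kappa^{O(1)}$, and all exponents are absolute.*

*Proof.* Let $t_0:=\min U$ and $\bar x:=x[U]$. If $t_0\ge0$, then $\bar x$ is the explicit minimizer of $U$. Suppose that $t_0<0$. Then $\bar x\in Y:=\{U\le0\}$, and its triple $\bar e$ has type (b) or (c).

The function $U$ is $1$-strongly convex and its coefficients have size $\kappa^{O(1)}$. So some $R=\kappa^{O(1)}$, $R\ge1$, bounds $|t_0|$, the diameter of $Y$, and both $\|x\|$ and $\|\nabla U(x)\|$ on $Y$.

Put $b:=\delta'^2/(8R^2)$ and take a uniform grid $t_0<\dots<t_J=0$ with $J=\lceil R/b\rceil$. For $i\ge1$, apply Lemma 2.3 on $\{U\le t_i\}$. It gives a point $x_i$ and a normal vector $u_i$ with $\|F(x_i)+u_i\|\le\nu b^2$. Call $i$ *small* if $\|u_i\|\le\nu b$. If $i$ is not small, then $U(x_i)=t_i$ and $\nabla U(x_i)=\lambda_iu_i$ with $0<\lambda_i\le R/(\nu b)$. In that case
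$$\|\nabla U(x_i)+\lambda_iF(x_i)\|\le Rb.\tag{4.3}$$

If $J$ is not small, return $x_J$. Apply Lemma 2.4(i) to $\bar e$ and $(x_J,-\lambda_JF(x_J),0)\in\mathcal G$. Strong convexity and (4.3) give $\frac12\|x_J-\bar x\|^2\le R^2b$.

Otherwise return $x_i$ for the first small $i$. By (A3), some $x'\in Z$ satisfies $\|x'-x_i\|\le2b$. For both types of $\bar e$ we have $\langle\nabla U(\bar x),x'-\bar x\rangle\ge0$. Hence
$$\tfrac12\|x_i-\bar x\|^2\le t_i-U(\bar x)+2Rb.$$
For type (b), $U(\bar x)=0\ge t_i$. For type (c), $U(\bar x)\ge t_{i-1}-R^2b$. Indeed, this is trivial if $i=1$, and otherwise follows from convexity, (2.2), and (4.3) at $i-1$. In all cases the squared error is at most $8R^2b=\delta'^2$. □

**Theorem 4.3** (oracle complexity)**.** *Assume (A0)–(A2), and let $\kappa\ge3$ and $\beta\in(0,1)$. With probability at least $1-\beta$, a point of residual at most $\varepsilon$ can be found using the number (1.2) of proximal evaluations. The number of samples is at most $\beta^{-1}\big(1+\sigma^2/(LD)^2\big)$ times*

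(i) *$(\kappa/\nu)^{O(1)}$, independently of $n$, if (A3) holds;*

(ii) *$\kappa^{O(n)}$ in general.*

*Proof.* (i) Run Algorithm 1 with Lemma 4.2. As long as all estimates are accurate, it makes at most $K=(\kappa/\nu)^{O(1)}$ requests for $F$. They are at points of norm at most $R=\kappa^{O(1)}$ and require accuracy $\chi=(\nu/\kappa)^{O(1)}$.

Answer each request by the mean of $1+\lfloor\sigma^2(1+R^2)K/(\beta\chi^2)\rfloor$ fresh samples, with $\sigma$ in normalized units. By Chebyshev's inequality, each request is the first inaccurate one with probability at most $\beta/K$. Stop the algorithm if either budget is exceeded.

(ii) By the Arzelà–Ascoli theorem, there is a finite family of mappings satisfying (A0) and (A1) that approximates every such mapping within $\varepsilon/10$ on the unit ball. Estimate $F$ within $\varepsilon/10$ on an $\varepsilon/10$-net of that ball. By Chebyshev's inequality and a union bound, the stated number of samples suffices.

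Choose a member $F'$ of the family that is within $\varepsilon/5$ of all the estimates. Then $\|F-F'\|\le\varepsilon/2$ on $\operatorname{dom}g$. Apply Theorem 4.1 to the known mapping $F'$ with tolerance $\varepsilon/2$. □

## 5 Lower Bounds

In this section $x^0=0$ and $g$ is the indicator of a compact convex set $X$. An algorithm is deterministic, knows $F$, and learns about $X$ only through $K\ge1$ projections. Both proofs use a resisting oracle in the manner of Nemirovsky [19].

The sets are built from blocks $\{(p,Op):\|p\|\le R\}$, where $O$ is a hidden orthogonal matrix. The projection of $(p,q)$ onto a block is determined by $Op$ and $O^Tq$. If $(a,a')$ is normal to the block at $(p,Op)$, then
$$a+O^Ta'=sp,\qquad s\ge0,\qquad s=0\ \text{ unless }\|p\|=R.\tag{5.1}$$

### 5.1 Optimality of the exponent

**Theorem 5.1.** *For each $K$ there is a monotone affine $F$ in dimension $O(K)$ with the following property. For every algorithm there is a set $X$ such that (A0) holds with $L=D=1$ and the output has residual at least $1/(12(K+3))$.*

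*Proof.* Increase $K$ by one if necessary to make it even. Let $p,q\in\mathbb R^{4K+6}$, fix a unit vector $u_0$, and put
$$b:=\frac1{2\sqrt{K+2}},\qquad F(p,q):=(q-bu_0,-p),\qquad X:=\{(p,Op):\|p\|\le\tfrac12\}.$$
Treat the output as query $K+1$. Before query $k$, we hold orthonormal vectors $u_i$, $|i|<k$, and a subspace $V$ orthogonal to them. Enlarge $V$ so that both parts of the query lie in $V+\operatorname{span}\{u_i\}$. Choose new orthonormal vectors $u_{\pm k}$ orthogonal to this space. Answer according to $Ou_i=u_{i+1}$ and $O|_V=I$.

At the end, add one more orthonormal vector $u_{K+2}=Ou_{K+1}$ and set $Ou_{K+2}=-u_{-K-1}$. Let $O$ be the identity on the orthogonal complement of all the $u_i$.

Put $A:=O-O^T$. The vector $p^*:=-\frac b2\sum_{i\text{ odd}}\operatorname{sign}(i)u_i$ satisfies $Ap^*=bu_0$ and $\|p^*\|=1/4$.

An infeasible output has infinite residual, so let the output be $(p,Op)\in X$, with residual $\omega$. By (5.1), $\|A(p-p^*)+sp\|\le\sqrt2\,\omega$ for an admissible $s$. Taking the inner product with $p-p^*$ gives $s\|p\|\le3\sqrt2\,\omega$. Hence $\|Ap-bu_0\|\le4\sqrt2\,\omega$.

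For $w:=\sum_{i\text{ even},\,|i|\le K}u_i$, the vector $Aw=u_{K+1}-u_{-K-1}$ is orthogonal to $p$. Thus $\|Ap-bu_0\|\ge b/\|w\|=b/\sqrt{K+1}$, and $\omega\ge1/(12(K+2))$. □

### 5.2 Pseudomonotonicity on the feasible set only

**Theorem 5.2.** *For each $K$ there are $L$, $D$ and a mapping $F$ in dimension $O(K^2)$ with the following property. For every algorithm there is a set $X$ such that (A0) holds, $F$ is $g$-pseudomonotone on $X$, and the output has residual at least*
$$\frac{c_1LD}{\sqrt K\,\ln^{3/2}(K+2)},$$
*where $c_1>0$ is an absolute constant.*

*Proof.* Let $T:=K+2$ and $\Lambda:=100\ln(2T)$. Let $\mathcal E$ be the standard basis of $\mathbb R^{6400T}$, and fix $b_1\in\mathcal E$. An *instance* consists of vectors $b_2,\dots,b_T\in\mathcal E$ and orthogonal matrices $O_1,\dots,O_T$ with
$$\|O_tb_t-b_{t+1}\|\le1/10\qquad(t<T).\tag{5.2}$$
Its feasible set is $X:=\{(p,q):q_t=O_tp_t,\ \|p_t\|\le1\text{ for all }t\}$, so we take $D=\sqrt{2T}$.

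*Step 1: a pseudomonotone mapping for each instance.* Define
$$a_t(p):=\frac{\exp(\Lambda\|p_t-b_t\|^2)}{2T},\qquad w_t(p):=\min\Big\{a_t(p),\Big(1-\sum_{i<t}a_i(p)\Big)_+\Big\},$$
$$G_b(p):=\frac1{\|w(p)\|}\big(w_t(p)(p_t-b_t)\big)_{t=1}^T.$$
For $s\in[0,T]$, put $A_s:=\sum_t\min\{1,(s-t+1)_+\}\,a_t$. This function is convex in $p$ and strictly increasing in $s$. Let $s(p)$ be the largest $s$ with $A_s(p)\le1$. Then $G_b(p)$ is a positive multiple of $\nabla A_s(p)$ at $s=s(p)$.

Suppose that $\langle G_b(p),p'-p\rangle\ge0$, and put $s=s(p)$ and $s'=s(p')$. Convexity gives $A_s(p')\ge A_s(p)$, so $s'\le s$. If $s'=s$, then $A_{s'}(p)\le A_{s'}(p')$. If $s'<s$, then $A_{s'}(p)\le1=A_{s'}(p')$. In both cases convexity gives $\langle G_b(p'),p'-p\rangle\ge0$. Thus $G_b$ is pseudomonotone.

On the product of the unit balls, $\|G_b\|\le2$. Along a segment in this set, $|\dot a_t|\le4\Lambda a_t\|\dot p_t\|$. All nonzero weights equal $a_t$, except possibly the last, which equals one minus the sum of the others. Hence $\|\dot w\|\le8\Lambda\|w\|\|\dot p\|$ almost everywhere, and $G_b$ is $17\Lambda$-Lipschitz.

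*Step 2: one mapping for all instances.* Set $F(p,q):=(G_b(p),0)$ on the feasible set of each instance. We show that $F$ is well defined and $17\Lambda$-Lipschitz on the union of these sets.

Take feasible points $(p,q)$ and $(p',q')$ of instances with $b\ne b'$. Let $t+1$ be the first index at which $b$ and $b'$ differ. If $a_t(p)\ge1$, then $G_b(p)=G_{b'}(p)$, and Step 1 applies. The same holds if $a_t(p')\ge1$. Otherwise $p_t$ and $p'_t$ are both within $1/10$ of $b_t$. Then (5.2) gives $\|q_t-q'_t\|\ge\sqrt2-2/5>1$, while the two values differ by at most $4$.

By Kirszbraun's theorem, $F$ extends to the whole space with $L=17\Lambda$. It satisfies (A0) and is pseudomonotone on every feasible set.

*Step 3: the resisting oracle.* Treat the output as query $K+1$. We keep each $O_t$ defined as an isometry on a subspace $E_t$, initially $\{0\}$. To answer a query in block $t$, extend $O_t$ by at most two dimensions so that $p_t\in E_t$ and $q_t\in O_tE_t$. Before query $k$, the vectors $b_1,\dots,b_k$ are fixed and $\|P_{E_k}b_k\|\le1/40$.

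At query $k$, first make these extensions in all blocks $t\ne k$. All subspaces have dimension at most $2T$. By averaging over $\mathcal E$, some $b_{k+1}\in\mathcal E$ has projections of norm at most $1/40$ onto both $E_{k+1}$ and $O_kE_k$.

Extend $O_k$ by mapping the normalized component of $b_k$ orthogonal to $E_k$ to the normalized component of $b_{k+1}$ orthogonal to $O_kE_k$. Each normalized component is within $1/20$ of the original vector, so (5.2) holds for $t=k$. Then answer in block $k$. After the last query, complete all the $O_t$ to orthogonal matrices.

*Step 4: the residual.* We may assume that the output is feasible. It has $p_T\in E_T$, so $\|p_T-b_T\|>1/10$ and $a_T(p)>1$. Hence $\sum_tw_t=1$ and $\|w\|^2\ge1/T$.

The indices with $w_t\ge1/(\sqrt2\,T)$ carry at least half of $\|w\|^2$, and they satisfy $\|p_t-b_t\|^2\ge1/(3\Lambda)$. Thus $\|G_b(p)\|^2\ge1/(6\Lambda)$. Since $\langle p_t-b_t,p_t\rangle\ge0$ when $\|p_t\|=1$, adding the vectors in (5.1) cannot decrease this norm. The residual is therefore at least $1/\sqrt{12\Lambda}$, which gives the stated bound. □

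**Remark 5.3.** Theorem 5.2 shows that $\Omega(\kappa^2/\ln^3\kappa)$ projections are necessary in its setting, and Lemma 2.3 shows that $O(\kappa^2)$ suffice. Under the $g$-pseudomonotonicity assumption of [9], the order $\varepsilon^{-2}$ is therefore optimal up to logarithms for deterministic algorithms, however often they evaluate $F$.

## 6 Conclusion

For Lipschitz mixed variational inequalities with bounded domain and known mapping, the optimal dimension-free exponent for the number of proximal evaluations by deterministic algorithms is $1$ when $F$ is pseudomonotone on the whole space. For variational inequalities that are pseudomonotone only on the feasible set, it is $2$. The upper bound extends to the SMVI, with polynomially many samples under an error bound.

Algorithm 1 saves proximal evaluations at the price of many more evaluations of $F$. It needs $L$ and $D$, and its constants are large, so we make no claim of practical efficiency. We leave open whether the factor $\kappa^{o(1)}$ can be removed, and what the best trade-off between samples and proximal evaluations is.

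## References

[1] I. Anagnostides, G. Farina, T. Sandholm and B.H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432, 2025.

[2] A.Y. Aravkin, J.V. Burke, D. Drusvyatskiy, M.P. Friedlander and S. Roy, Level-set methods for convex optimization, *Math. Program.* 174 (2019) 359–390.

[3] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

[4] R.I. Boţ, P. Mertikopoulos, M. Staudigl and P.T. Vuong, Minibatch forward-backward-forward methods for solving stochastic variational inequalities, *Stoch. Syst.* 11 (2021) 112–139.

[5] Y. Censor, A. Gibali and S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, *J. Optim. Theory Appl.* 148 (2011) 318–335.

[6] C.D. Dang and G. Lan, On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators, *Comput. Optim. Appl.* 60 (2015) 277–310.

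[7] J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, in: *Conference on Learning Theory*, 2020.

[8] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[9] Y.-H. He and X.-J. Long, A variance-based proximal backward-forward algorithm with line search for stochastic mixed variational inequalities, *Pacific J. Optim.* 18 (2022) 713–735.

[10] A.N. Iusem, A. Jofré, R.I. Oliveira and P. Thompson, Extragradient method with variance reduction for stochastic variational inequalities, *SIAM J. Optim.* 27 (2017) 686–724.

[11] Y. Ji, G. Lan and J. Zhu, Computation of strong solutions to stochastic variational inequalities, arXiv:2609.04188, 2026.

[12] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, *Ekonom. i Mat. Metody* 12 (1976) 747–756.

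[13] G. Kotsalis, G. Lan and T. Li, Simple and optimal methods for stochastic variational inequalities, I: operator extrapolation, *SIAM J. Optim.* 32 (2022) 2041–2073.

[14] G. Lan and Y. Ouyang, Mirror-prox sliding methods for solving a class of monotone variational inequalities, arXiv:2111.00996, 2021.

[15] E. Le Gruyer, Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space, *Geom. Funct. Anal.* 19 (2009) 1101–1118.

[16] H.-J. Lüthi, On the solution of variational inequalities by the ellipsoid method, *Math. Oper. Res.* 10 (1985) 515–522.

[17] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29 (1962) 341–346.

[18] G. Narkiss and M. Zibulevsky, Sequential subspace optimization method for large-scale unconstrained problems, Report CCIT 559, Technion, 2005.

[19] A.S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity* 8 (1992) 153–175.

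[20] D.A. Spielman and S.-H. Teng, Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems, *SIAM J. Matrix Anal. Appl.* 35 (2014) 835–885.

[21] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.* 38 (2000) 431–446.

[22] Y. Wu, Q. Luo and Y. Ouyang, Parameter-free first-order method for constrained variational inequalities, arXiv:2611.00229, 2026.

[23] T. Yoon and E.K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, in: *International Conference on Machine Learning*, 2021.
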